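\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Acceleration is up to the politician}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the black-box model of Bubeck and Lee, a first-order method queries a point and a politician answers at any point whose value is no larger. We determine the exact minimax rate of this model in large dimension: against a worst-case politician, gradient descent is optimal, even for quadratics. Up to a logarithmic factor it remains optimal in polylogarithmic dimension, so neither momentum nor cutting planes survive. In the other direction, we show that in large dimension the geometric politician accelerates steepest descent, which answers a question of Bubeck and Lee.
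\end{abstract}

\section{Introduction}
When an oracle returns the value and the gradient of $f$ at the query point, two classical ideas beat gradient descent. For a function on $\R^n$ with condition number $\kappa$, momentum lowers the number of queries per digit of accuracy from $\kappa$ to $\sqrt\kappa$, and cutting planes lower it to $n$ \cite{NY83,Nes04} (see \cite{DT22,OG26} for matching lower bounds). Bubeck and Lee \cite{BL16} proposed to combine such ideas by allowing the black box to move the query to a better point. In this paper we ask which rates survive that change.

Let $\cF$ be the class of $\alpha$-strongly convex functions on $\R^n$ with $\beta$-Lipschitz gradient, and let $\kappa=\beta/\alpha>1$. We write $x^*$ for the minimizer of $f$ and $f^*=f(x^*)$.

\begin{definition}[\cite{BL16}]\label{def:pol}
A politician for $f$ is a map $\Phi$ which assigns to every query $x\in\R^n$ and every finite history $h$ a point such that $f(\Phi(x,h))\le f(x)$.
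\end{definition}

A run starts at $y_0=0$. In round $k\ge1$ the method $M$ computes a query $x_k$ from the history $h=(y_i,f(y_i),\nabla f(y_i))_{i<k}$. The first-order information at $y_k=\Phi(x_k,h)$ is then added to the history.

It may seem that a politician can only help, since every answer is at least as good as the query. Gradient descent does keep its usual guarantees against every politician. We show that no method can guarantee more. For $n\ge 3k+2$, the best worst-case reduction of the error in $k$ rounds is exactly
\[
\left(\frac{\kappa-1}{\kappa+1}\right)^{2k},
\]
the classical rate of steepest descent (Section \ref{sec:worst}). Low dimension does not help either. Already for $n=O(\log\kappa)$, every randomized method needs $\Omega(\kappa/\log\kappa)$ rounds to divide the error by four (Section \ref{sec:low}). This is exponential in $n$, whereas $O(n^2)$ calls to an oracle would suffice.

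Acceleration is known to be limited by errors in the gradients \cite{DGN14} and by non-Euclidean notions of smoothness \cite{DTAB22,AO26}. Here the information is exact and the function class is the standard one. It is also well known that Nesterov's scheme allows its main iterate to be replaced by any better point \cite{Nes04}. Our lower bounds say that no accelerated method can extend this freedom to the points where gradients are taken.

Any faster rate must therefore use a property of the particular politician. For the {\em geometric politician} of \cite{BL16}, the known guarantee for steepest descent is $\min(n\log\kappa,\kappa)$ rounds per digit. It requires replacing the volumetric center by the center of gravity or by the center of the John ellipsoid. Bubeck and Lee asked whether the rate $\sqrt\kappa$ holds. We prove that it does when the dimension exceeds four times the number of rounds, which covers the large-scale regime they designed the algorithm for (Section \ref{sec:geo}). With the center of gravity we get the optimal rate. With the volumetric center, that is for their algorithm as they defined it, we lose one logarithmic factor.

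\section{Worst-case politician}\label{sec:worst}
The politician in our first result is a natural one. Each answer is the exact minimizer of $f$ over a subspace, and the subspace grows by two dimensions per round.

\begin{theorem}\label{th:exact}
Let $k\ge1$, $n\ge3k+2$ and $\rho=\frac{\kappa-1}{\kappa+1}$. Then
\[
\min_M\ \max_{f,\Phi}\ \frac{f(y_k)-f^*}{f(y_0)-f^*}=\rho^{2k},
\]
where $M$ ranges over deterministic methods, $f$ over functions in $\cF$ with $x^*\neq y_0$, and $\Phi$ over politicians for $f$. The minimum is attained by gradient descent with step size $2/(\alpha+\beta)$. The value is the same if $f$ is restricted to quadratics whose Hessian has only the two eigenvalues $\alpha$ and $\beta$.
\end{theorem}

With an oracle, conjugate gradient minimizes such a quadratic in two steps.

\begin{proof}
For $f\in\cF$ and $x=y-\frac2{\alpha+\beta}\nabla f(y)$ one has $f(x)-f^*\le\rho^2(f(y)-f^*)$ \cite{KGT17,THG18}. Since $f(y_j)\le f(x_j)$, the upper bound follows.

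For the lower bound we choose a rotation adaptively, as in \cite{NY83}. Let $b_1,\dots,b_{k+1}>0$ satisfy $\sum_{i>j}b_i^2=\rho^{2j}$ for $0\le j\le k$. Given orthonormal vectors $p_1,\dots,p_{k+1},r_1,\dots,r_{k+1}$, put $u_i=(p_i+r_i)/\sqrt2$ and $v_i=(p_i-r_i)/\sqrt2$, and define
\[
f(x)=\frac\alpha2\|x\|^2+\frac{\beta-\alpha}2\sum_i\ip{v_i}x^2-\sum_ib_i\ip{u_i+v_i}x,
\qquad
y_j=\sum_{i\le j}b_i\Big(\frac{u_i}\alpha+\frac{v_i}\beta\Big).
\]
With $\sigma=\frac1{2\alpha}+\frac1{2\beta}$ we have, for $0\le j\le k$,
\[
f^*=-\sigma,\qquad f(y_j)-f^*=\sigma\rho^{2j},\qquad \nabla f(y_j)=-\sqrt2\sum_{i>j}b_ip_i .
\]
In particular $(y_j,f(y_j),\nabla f(y_j))$ does not depend on $r_i$ for $i>j$.

Fix the $p_i$ in advance. For $j=1,\dots,k$, let $x_j$ be the query of $M$ after the answers $y_0,\dots,y_{j-1}$. Then pick a unit vector $r_j$ orthogonal to all the $p_i$, to the earlier $r_i$, and to all the queries made so far. Finally pick $r_{k+1}$ in the same way. There are at most $3k+1$ orthogonality conditions, so this is possible.

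For $i\ge j$ we have $x_j\perp r_i$, hence $\ip{u_i}{x_j}=\ip{v_i}{x_j}$. Therefore
\[
f(x_j)-f^*\ge\sum_{i\ge j}\min_{s\in\R}\left[\frac\alpha2\Big(s-\frac{b_i}\alpha\Big)^2+\frac\beta2\Big(s-\frac{b_i}\beta\Big)^2\right]
=\sigma\rho^2\sum_{i\ge j}b_i^2=f(y_j)-f^* .
\]
Let $\Phi$ answer $y_j$ to a query $x$ in round $j\le k$ if $f(y_j)\le f(x)$, and answer $x$ in all other cases. This is a politician for $f$, and its answers to $M$ are $y_1,\dots,y_k$.
\end{proof}

The theorem also settles the rate without strong convexity. Let $R=\max_{f(x)\le f(y_0)}\|x-x^*\|$. The proof in \cite{BL16} shows that steepest descent has error at most $2\beta R^2/(k+4)$ against every politician. Take $\kappa=4k+1$ above. Then $\rho^{2k}\ge1/e$ and $f(y_0)-f^*=\alpha R^2/2$, so every deterministic method can be forced to have error at least $\beta R^2/(2e(4k+1))$.

\section{Low dimension}\label{sec:low}
For quadratics the dimension in Theorem \ref{th:exact} has to be large. Indeed, the method then knows $f$ and $\nabla f$ on the affine hull of the answers. If it queries a gradient step from the minimizer on this hull, either that point is $x^*$ or the next answer must leave the hull. So $n+1$ rounds suffice. One might hope that cutting planes give a similar bound for all of $\cF$. They do not.

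\begin{theorem}\label{th:low}
There are universal constants $c,C>0$ such that the following holds for $\kappa\ge C$, $0<\eps\le1/4$ and $n\ge C\log(1/\eps)\log(\kappa/\eps)$. For every randomized method there are $f\in\cF$ and a politician for $f$ such that, with probability at least $1/2$,
\[
f(y_k)-f^*>\eps\,(f(y_0)-f^*)\qquad\text{for all }k\le c\,\frac{\kappa}{\log\kappa}\log\frac1\eps .
\]
This remains true if the politician reveals $f$ on a small neighborhood of each answer.
\end{theorem}

Taking $\eps=1/4$ and $\kappa=2^{\Theta(n)}$ gives a lower bound of $2^{\Omega(n)}$ rounds. By the last sentence of the theorem, Hessians and higher derivatives do not help.

The proof is in Appendix \ref{app:low}. The function is a known quadratic plus a penalty for leaving an unknown polytope, namely the convex hull of a random path. The politician walks along the path, where the penalty vanishes, so the gradients carry no information. The path takes a fresh random direction at every time scale, which prevents the method from extrapolating it. At any given time only a few directions per scale matter, and this is why logarithmic dimension is enough.

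\section{Geometric politician}\label{sec:geo}
We now turn to the politician of \cite{BL16}. Write $t_k=f(y_k)$ and $g_k=\nabla f(y_k)$. We allow any method $M$ such that
\begin{equation}\label{eq:descent}
f(x_{k+1})\le f(y_k)-\frac{\|g_k\|^2}{2\beta},
\end{equation}
for example steepest descent with exact line search. Then $t_k$ is the best value seen so far. Given an estimate $a$ of $\alpha$, define
\[
s_{i,k}(x)=t_k-t_i-\ip{g_i}{x-y_i}-\frac a2\|x-y_i\|^2,\qquad
R_k(a)=\{x: s_{i,k}(x)\ge0\text{ for }0\le i\le k\}.
\]
The set $R_k(a)$ is an intersection of balls with centers $z_i=y_i-g_i/a$. It shrinks as $a$ grows, and it contains $x^*$ when $a\le\alpha$. Its {\em volumetric center} \cite{Vai96,Ans04} is the minimizer of $\log\det\nabla^2\big(-\sum_i\log s_{i,k}\big)$. A set reduced to one point is its own center, and $R_0(\infty)=\{y_0\}$.

The geometric politician starts from any $a\in[\alpha,\infty]$ and treats the query $x_{k+1}$ as follows.
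\begin{enumerate}
\item If $R_k(a)$ is empty, replace $a$ by $\frac14\max\{a':R_k(a')\ne\emptyset\}$.
\item Compute the center $c_k$ of $R_k(a)$.
\item Answer with the minimizer $y_{k+1}$ of $f$ on the line through $x_{k+1}$ and $c_k$.
\end{enumerate}
As in \cite{BL16} the resulting algorithm is called $M+$, and SD$+$ when $M$ is steepest descent. SD$+$ needs neither $\alpha$ nor $\beta$.

\begin{theorem}\label{th:acc}
Let $f\in\cF$, let $M$ satisfy \eqref{eq:descent}, let $\eps\in(0,1)$ and put $L=\log(e\kappa/\eps)$. For a universal constant $C$, the algorithm $M+$ satisfies $f(y_K)-f^*\le\eps(f(y_0)-f^*)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $c_k$ is the center of gravity, $K=\lceil C\sqrt\kappa\,L\rceil$ and $n\ge4K$;
\item[(ii)] $c_k$ is the volumetric center, $K=\lceil C\sqrt\kappa\,L^2\rceil$ and $n\ge4K$;
\item[(iii)] $c_k$ is the center of gravity, $K=\lceil C\min(n,\sqrt\kappa\,L)\,L\log(e\kappa)\rceil$ and $n$ is arbitrary.
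\end{enumerate}
\end{theorem}

The closest earlier results are geometric descent \cite{BLS15} and optimal quadratic averaging \cite{DFR18}. Both search towards the center of a ball that encloses $R_k$, and their proofs track the radius of that ball. That argument depends on this choice of center. Accelerated methods that do not know $\alpha$ are also available, see for instance \cite{Nes13,KDG26}. What is new in Theorem \ref{th:acc} is that the centers of cutting plane methods accelerate on their own. Case (iii) combines (i) with the volume argument of \cite{BL16}.

The proof is in Appendix \ref{app:acc}. A central cut gains a constant in log-volume, while the accelerated rate needs a gain of order $n/\sqrt\kappa$. The extra gain comes from the directions orthogonal to the affine hull of the $z_i$. The region is round in those directions, so each new ball shrinks it in all of them at once.

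\section{Discussion}\label{sec:disc}
The lower bounds suggest strengthening Definition \ref{def:pol} by asking that the answer $y$ to a query $x$ satisfy
\begin{equation}\label{eq:cert}
\ip{\nabla f(y)}{x-y}\ge0 .
\end{equation}
Then the gradient certifies that $f(y)\le f(x)$. Minimizing $f$ over any closed convex set containing $x$ gives \eqref{eq:cert}. Under this condition the cut at $y$ is at least as deep as a central cut at $x$, and the usual proof of Nesterov's method \cite{Nes04} also goes through.

To see the latter, take points $z,v$ and a weight $A\ge0$. Let $b>0$ solve $\beta b^2=A+b$ and query $x=(Az+bv)/(A+b)$. With $g=\nabla f(y)$, set $z'=y-g/\beta$ and $v'=v-bg$. The tangent $\ell$ to $f$ at $y$ satisfies $f(z')\le\ell(x)-\|g\|^2/(2\beta)$ by \eqref{eq:cert}. Since $\ell$ is affine and $\ell\le f$,
\[
(A+b)(f(z')-f^*)+\tfrac12\|v'-x^*\|^2\le A(f(z)-f^*)+\tfrac12\|v-x^*\|^2 ,
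\]
which gives the rate $1/k^2$. So acceleration survives when the improvement is certified, and it can be lost when the improvement is merely true.

Our results have three limitations.
\begin{itemize}
\item For the volumetric center, Theorem \ref{th:acc} has an extra factor $L$ and says nothing when $n<4K$.
\item Theorem \ref{th:acc} concerns the center of $R_k$ in $\R^n$, as in Algorithm 1 of \cite{BL16}. By \eqref{eq:split} below, this center solves a problem in at most $k$ variables, so it is cheap to compute. Computing the volumetric center inside the span of the gradients, as suggested in \cite{BL16}, changes the coefficient $p$ in \eqref{eq:split}. We do not analyze that variant.
\item The politicians of Theorems \ref{th:exact} and \ref{th:low} leave the span of the past gradients. Definition \ref{def:pol} allows this, but they are not affine invariant in the sense of \cite{BL16}.
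\end{itemize}
We also leave two questions open.
\begin{itemize}
\item Can the factor $\log\kappa$ in Theorem \ref{th:low} be removed?
\item A BFGS step need not satisfy \eqref{eq:descent}. Is BFGS$+$ accelerated?
\end{itemize}

\appendix
\section{Convergence of $M+$}\label{app:acc}
Let $\delta=f(y_0)-f^*$. Throughout this appendix we assume that $f(y_K)-f^*>\eps\delta$, and we bound $K$. By \eqref{eq:descent} and strong convexity, for $k\le K$,
\begin{equation}\label{eq:drop}
t_k-t_{k+1}\ge\frac{\|g_k\|^2}{2\beta}\ge\frac{t_k-f^*}\kappa>\frac{\eps\delta}\kappa .
\end{equation}
In particular $K\le\kappa\log(1/\eps)$, so $\log K=O(L)$.

Let $a_k$ be the estimate used to compute $c_k$. Since $R_k(\alpha)\ne\emptyset$, we have $a_k\ge\alpha/4$. For $k\ge1$ and $a>\beta$ we have
\[
\max_xs_{0,k}(x)=t_k-t_0+\frac{\|g_0\|^2}{2a}<0,
\]
so $a_k\le\beta$. Each change of the estimate divides it by at least $4$.

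A {\em phase} is a maximal interval of $\{1,\dots,K\}$ on which $a_k$ is constant. Fix a phase with estimate $a$, and call $k$ {\em regular} if $k$ and $k+1$ both belong to it. Write
\[
R_k=R_k(a),\qquad D_k=\min_{i\le k}s_{i,k},\qquad \Delta_k=\max_xD_k(x),\qquad r=\sqrt{8\kappa\delta/a}.
\]
We first collect the estimates that do not depend on the choice of center.

\begin{lemma}\label{lem:basic}
For every regular $k$ and every $i\le k$,
\begin{gather}
\Delta_{k+1}\le\Delta_k-\frac{\|g_k\|^2}{2\beta},\qquad
\frac{\eps\delta}\kappa\le\Delta_k\le\max_xs_{i,k}(x)\le4\kappa\delta,\label{eq:Delta}\\
s_{k+1,k+1}(x)\le\ip{g_{k+1}}{c_k-x}\quad\text{for all }x.\label{eq:cut}
\end{gather}
Moreover each ball defining $R_k$ has radius at most $r$, and $R_k$ contains a ball of radius $\eps r/(8\kappa^2)$.
\end{lemma}
\begin{proof}
We have $D_{k+1}\le D_k-(t_k-t_{k+1})$, and $\Delta_{k+1}\ge0$ because $R_{k+1}\ne\emptyset$. With \eqref{eq:drop} this gives the first two inequalities. Next, $\max_xs_{i,k}(x)\le\|g_i\|^2/(2a)\le\beta\delta/a\le4\kappa\delta$. The line search gives $\ip{g_{k+1}}{c_k-y_{k+1}}=0$, which implies \eqref{eq:cut}.

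If $r_i$ is the radius of the $i$th ball, then $s_{i,k}(x)=\frac a2(r_i^2-\|x-z_i\|^2)$, so $r_i\le r$. Inside this ball, $s_{i,k}(x)\le ar(r_i-\|x-z_i\|)$. Hence the maximizer of $D_k$ is at distance at least $\Delta_k/(ar)\ge\eps r/(8\kappa^2)$ from the boundary of every ball.
\end{proof}

In the next two lemmas we assume $n\ge4K$. Let $U$ be the affine hull of the ball centers $z_0,\dots,z_K$ for the estimate $a$. Then $\dim U\le n/4$, and $p=n-\dim U\ge3n/4$. Every $s_{i,k}$ with $k\le K$ is invariant under the isometries that fix $U$ pointwise.

We start with the volumetric center. We use the following consequence of \cite{Ans04}: in any dimension, the volumetric barrier of an intersection of balls with nonempty interior is convex and has a unique minimizer.

\begin{lemma}\label{lem:vol}
With the volumetric center, the phase has length $O\big((\beta/a)^{1/4}\sqrt K\,L\big)$.
\end{lemma}
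\begin{proof}
For regular $k$, the center $c_k$ minimizes $v_k=\log\det H_k$, where
\[
H_k(x)=\lambda_k(x)\,\mathrm I+a\sum_{i\le k}\frac{(x-z_i)(x-z_i)^\top}{s_{i,k}(x)^2},\qquad
\lambda_k(x)=\sum_{i\le k}\frac1{s_{i,k}(x)} .
\]
By uniqueness and symmetry, $c_k\in U$. For $x\in U$ the matrix $H_k(x)$ is block diagonal, so
\begin{equation}\label{eq:split}
v_k(x)=p\log\lambda_k(x)+w_k(x).
\end{equation}
Here $w_k$ is, up to an additive constant, the volumetric barrier of $R_k\cap U$ in $U$. In particular $w_k$ is convex. Also $w_{k+1}\ge w_k$ wherever both are defined, because $H_{k+1}\succeq H_k$.

Let $k$ and $k+1$ be regular, and set
\[
\gamma_k=\frac{v_{k+1}(c_{k+1})-v_k(c_k)}p,\qquad d=c_{k+1}-c_k,\qquad \lambda=\lambda_k(c_k),\qquad\lambda'=\lambda_{k+1}(c_{k+1}).
\]
Let $s=s_{k+1,k+1}(c_{k+1})$. By \eqref{eq:cut}, $0<s\le\|g_{k+1}\|\|d\|$. For $i\le k$ put $q_i=s_{i,k}(c_k)$, $q_i'=s_{i,k+1}(c_{k+1})$ and $\pi_i=1/(\lambda q_i)$. The $\pi_i$ sum to one, and
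\[
q_i'=q_i+\ip{\nabla s_{i,k}(c_k)}d-\tau,\qquad\text{where }\tau=t_k-t_{k+1}+\frac a2\|d\|^2 .
\]
Define $\xi=\ip{\nabla\log\lambda_k(c_k)}d$ and $E=\tau\sum_i\pi_i/q_i$. Then $\sum_i\pi_iq_i'/q_i=1-\xi-E$. The left side is positive, so $\xi<1$. By Jensen's inequality,
\begin{equation}\label{eq:lambda}
\lambda'=\lambda\sum_i\pi_i\frac{q_i}{q_i'}+\frac1s\ge\frac\lambda{1-\xi-E}+\frac1s\ge\lambda e^{\xi+E}+\frac1s .
\end{equation}
The optimality of $c_k$ gives $\ip{\nabla w_k(c_k)}d=-p\xi$. Hence $w_{k+1}(c_{k+1})\ge w_k(c_{k+1})\ge w_k(c_k)-p\xi$, and so
\begin{equation}\label{eq:gamma}
e^{\gamma_k}\ge\frac{\lambda'}\lambda e^{-\xi}\ge e^E+\frac{e^{-\xi}}{\lambda s}.
\end{equation}

We draw two conclusions from \eqref{eq:gamma}. First, $R_k$ is defined by at most $K$ balls, so Cauchy--Schwarz gives $\sum_i\pi_i/q_i\ge\lambda/K$, and
\begin{equation}\label{eq:first}
\gamma_k\ge E\ge\frac\lambda K\left(\frac{\|g_k\|^2}{2\beta}+\frac a2\|d\|^2\right)\ge0 .
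\end{equation}
Second, $e^{-\xi}\ge1/e$, and also $e^{-\xi}\ge\lambda/\lambda'$ by \eqref{eq:lambda}. Therefore
\begin{equation}\label{eq:second}
(e^{\gamma_k}-1)^2\ge\frac1{e\lambda\lambda's^2}.
\end{equation}

Suppose that $k+2$ is regular too. Using \eqref{eq:first} at $k$ and at $k+1$ we get
\[
\gamma_k\gamma_{k+1}\ge\frac{\lambda\lambda'}{K^2}\cdot\frac{a\|d\|^2\|g_{k+1}\|^2}{4\beta}\ge\frac{a\lambda\lambda's^2}{4\beta K^2}.
\]
Multiplying by \eqref{eq:second} gives $(e^{\gamma_k}-1)^2\gamma_k\gamma_{k+1}\ge a/(4e\beta K^2)$. Since $e^\gamma-1\le2\gamma$ on $[0,1]$ and $a\le\beta$, it follows that
\begin{equation}\label{eq:pair}
\max(\gamma_k,\gamma_{k+1})\ge\frac{(a/\beta)^{1/4}}{3\sqrt K}.
\end{equation}

It remains to bound the total gain. By Lemma \ref{lem:basic}, $H_k\succeq\mathrm I/(4\kappa\delta)$ on the interior of $R_k$. At the maximizer of $D_k$,
\[
H_k\preceq K\Big(\frac1{\Delta_k}+\frac{ar^2}{\Delta_k^2}\Big)\mathrm I\preceq\frac{9K\kappa^3}{\eps^2\delta}\,\mathrm I .
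\]
Thus the $\gamma_k$ of the phase sum to at most $\frac np\log(36K\kappa^4/\eps^2)=O(L)$. Applying \eqref{eq:pair} to disjoint pairs of indices proves the lemma.
\end{proof}

For the center of gravity we use two classical facts. First, a halfspace whose boundary passes through the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume \cite{Gru60}. Second, if $X$ has density proportional to $e^{-\psi}$ on a convex set and $\psi$ is $\sigma$-strongly convex, then for $s\ge0$,
\[
\mathbb P\big(\ip g{\E X-X}\ge s\big)\le e^{-\sigma s^2/(2\|g\|^2)}.
\]
This follows from the variance inequality of \cite{BrL76} applied to the exponential tilts of $X$.

\begin{lemma}\label{lem:cog}
With the center of gravity, the phase has length $O\big(\sqrt{\beta/a}\,L\big)$.
\end{lemma}
\begin{proof}
Let $\theta=\sqrt{a/\beta}\le1$, and consider the indices $k$ such that $k$ and $k+2$ are regular. If $\|g_{k+1}\|^2\ge a\Delta_k/\theta$, then \eqref{eq:Delta} gives $\Delta_{k+2}\le(1-\theta/2)\Delta_k$. By the bounds on $\Delta_k$ in \eqref{eq:Delta}, this happens $O(L/\theta)$ times.

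Suppose now that $\|g_{k+1}\|^2<a\Delta_k/\theta$. Above a point $u\in R_k\cap U$, the fiber of $R_k$ is a $p$-dimensional ball of squared radius $2D_k(u)/a$. So $\vol R_k$ is a fixed multiple of $Z_k=\int_{R_k\cap U}D_k^{p/2}$, and $c_k$ is the mean of the density $D_k^{p/2}/Z_k$ on $R_k\cap U$.

The function $-D_k$ is $a$-strongly convex, and $s\mapsto-\log(-s)$ is convex with slope at least $1/\Delta_k$ on $[-\Delta_k,0)$. Hence $-\frac p2\log D_k$ is $\frac{pa}{2\Delta_k}$-strongly convex. The set $B=\{u:\ip{g_{k+1}}{c_k-u}\ge\Delta_k/8\}$ therefore has probability at most
\[
\exp\Big(-\frac{pa\Delta_k}{256\|g_{k+1}\|^2}\Big)\le e^{-n\theta/400}.
\]
On $B$ we use $D_{k+1}\le D_k$. Outside $B$ we have $D_{k+1}\le\Delta_k/8$ by \eqref{eq:cut}. Moreover $D_k\ge\Delta_k/2$ on the copy of $R_k\cap U$ shrunk by a factor $2$ towards the maximizer of $D_k$. Together these give
\[
\frac{\vol R_{k+1}}{\vol R_k}\le e^{-n\theta/400}+\frac{(\Delta_k/8)^{p/2}}{2^{-\dim U}(\Delta_k/2)^{p/2}}\le e^{-n\theta/400}+2^{-n/2}\le2e^{-n\theta/400}.
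\]
By \eqref{eq:cut} the same ratio is also at most $1-1/e$. Since $2(1-1/e)^2<1$, its cube is at most $e^{-n\theta/400}$. By Lemma \ref{lem:basic}, $\log\vol R_k$ decreases by at most $n\log(8\kappa^2/\eps)$ over the regular indices. So this case too happens $O(L/\theta)$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:acc}]
From one phase to the next $\beta/a$ grows by a factor at least $4$, and it stays in $[1,4\kappa]$. Summing Lemma \ref{lem:cog} over the phases gives $K=O(\sqrt\kappa L)$. Summing Lemma \ref{lem:vol} gives $K=O(\kappa^{1/4}\sqrt KL)$, that is $K=O(\sqrt\kappa L^2)$. For large $C$ these bounds contradict the choices of $K$ in (i) and (ii).

In any dimension, \eqref{eq:cut}, the factor $1-1/e$ and Lemma \ref{lem:basic} bound the length of each phase by $O(nL)$, and there are $O(\log(e\kappa))$ phases. If (i) does not apply then $n=O(\sqrt\kappa L)$. This gives (iii).
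\end{proof}

\section{Lower bound in low dimension}\label{app:low}
We build a random path, show that it cannot be extrapolated, and then turn it into a function. We use the following standard bounds \cite{Gor85,DS01}. Let $G$ be an $m\times q$ standard Gaussian matrix, $D$ a fixed diagonal matrix and $t\ge0$. Each of the events
\begin{equation}\label{eq:gauss}
\|GD\|>\|D\|(\sqrt m+t)+\|D\|_F,\qquad \sigma_{\min}(G)<\sqrt m-\sqrt q-t
\end{equation}
has probability at most $e^{-t^2/2}$.

Let $d\ge1$ and $N=2^d$. Consider the indices $I=(u,i)$ with $0\le u<d$ and $1\le i\le N/2^u$. There are at most $2N$ of them. Let $e_I\in\R^m$ be independent with law $\mathcal N(0,\mathrm I/m)$, and define for $l=0,\dots,N$
\[
\varphi_{u,i}(l)=\big(2^u-|l-i2^u|\big)_+,\qquad w_l=\sum_I\varphi_I(l)\,e_I .
\]
This resembles L\'evy's construction of Brownian motion, with a different scaling. Note that $w_0=0$.

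At time $j$, the {\em offset} of $I=(u,i)$ is $r_I=i-\lceil j/2^u\rceil$. The points $w_0,\dots,w_j$ depend only on the $e_I$ with $r_I\le0$. The next lemma says that no guess based on these vectors is close to an average of the path that leans towards the future. Its proof splits coefficients into large and small ones, as in compressed sensing \cite{CRT06}.

\begin{lemma}\label{lem:path}
There is a universal constant $C_1$ such that the following holds for $m\ge C_1d$. Fix $j<N$, and let $z\in\R^m$ be a random vector such that $(z,(e_I)_{r_I\le0})$ is independent of $(e_I)_{r_I\ge1}$. With probability at least $1-2e^{-m/64}$, every probability measure $\mu$ on $\{0,\dots,N\}$ satisfies, with $S=\E_\mu(l-j)_+$,
\[
\E_\mu|l-j|\le3S\quad\Longrightarrow\quad\|\E_\mu w_l-z\|\ge\frac S{32\sqrt d}.
\]
\end{lemma}
\begin{proof}
Call $I$ {\em next} if $1\le r_I\le4$, {\em recent} if $-4\le r_I\le0$, and {\em far} otherwise. Let $\mu$ satisfy $\E_\mu|l-j|\le3S$ with $S>0$. Put $c_I=\E_\mu\varphi_I(l)$, so that $\E_\mu w_l=\sum_Ic_Ie_I$.

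\smallskip\noindent{\em Next indices.}
If $l=j+1$, then $(0,l)$ is next and $\varphi_{0,l}(l)=1$. If $l\ge j+2$, choose $u$ with $2^{u+1}\le l-j<2^{u+2}$. Every $(u,i)$ with $\varphi_{u,i}(l)>0$ is then next, and these values sum to $2^u>(l-j)/4$. Hence $\sum_{\rm next}c_I\ge S/4$. There are at most $4d$ next indices, so
\begin{equation}\label{eq:next}
\Big(\sum_{\rm next}c_I^2\Big)^{1/2}\ge\frac S{8\sqrt d}.
\end{equation}

\smallskip\noindent{\em Far indices.}
If $I=(u,i)$ is far and $\varphi_I(l)>0$, then $|l-j|\ge(|r_I|-2)2^u\ge|r_I|2^{u-1}$. Thus
\[
\sum_{\rm far}\varphi_I(l)|r_I|^{3/4}\le\sum_{u:\,2^u\le|l-j|}2^u\Big(\frac{2|l-j|}{2^u}\Big)^{3/4}\le11|l-j|,
\]
and so $\sum_{\rm far}c_I|r_I|^{3/4}\le33S$. Let $B=2^{19}$. Call a far index {\em large} if $c_I>S|r_I|^{-1/2}/(Bd)$, and {\em small} otherwise. Then
\begin{equation}\label{eq:far}
\sum_{\rm small}c_I^2|r_I|^{5/4}\le\frac{33S^2}{Bd},\qquad\sum_{\rm large}|r_I|^{1/4}\le33Bd .
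\end{equation}

\smallskip\noindent{\em Two events that do not depend on $\mu$.}
Each offset occurs at most $d$ times, so $\sum_{\rm far}|r_I|^{-5/4}\le6d\le m$. By \eqref{eq:gauss} with $t=\sqrt m$, the matrix with columns $|r_I|^{-5/8}e_I$, for $I$ far, has norm at most $3$ except with probability $e^{-m/2}$. In that case \eqref{eq:far} gives
\begin{equation}\label{eq:small}
\Big\|\sum_{\rm small}c_Ie_I\Big\|\le\frac S{32\sqrt d}.
\end{equation}

Now consider all sets $\mathcal L$ of far indices with $\sum_{I\in\mathcal L}|r_I|^{1/4}\le33Bd$. Each has at most $33Bd$ elements, and their number is at most
\[
e^{33Bd}\prod_{\rm far}\big(1+e^{-|r_I|^{1/4}}\big)=e^{O(d)}.
\]
Let $\Pi_{\mathcal L}$ be the projection onto the orthogonal complement of $z$, of the recent $e_I$, and of the $e_I$ with $I\in\mathcal L$. It has rank $m-O(d)$ and is independent of the next vectors. For large $C_1$, \eqref{eq:gauss} with $t=\sqrt m/4$ shows that the matrix with columns $\Pi_{\mathcal L}e_I$, for $I$ next, has least singular value at least $1/2$ except with probability $e^{-m/32}$. This holds for all $\mathcal L$ at once except with probability $e^{O(d)-m/32}\le e^{-m/64}$.

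On these two events, take for $\mathcal L$ the set of large indices of $\mu$. By \eqref{eq:next} and \eqref{eq:small},
\[
\|\E_\mu w_l-z\|\ge\|\Pi_{\mathcal L}(\E_\mu w_l-z)\|\ge\frac S{16\sqrt d}-\frac S{32\sqrt d}.\qedhere
\]
\end{proof}

We now define the function. For $x=(t,w)\in\R\times\R^m$ let
\[
Q(x)=-t+\frac{\alpha_0}2\|x\|^2,\qquad\alpha_0=\frac1{1000N}.
\]
Let $P_l=(\tau_l,w_l)$, where $\tau_l\in[0,2N]$ solves $Q(P_l)=-l$. If there is no solution, set $\tau_l=0$. Note that $P_l$ is a function of $w_l$, and that $P_0=0$. With $F=\mathrm{conv}(P_0,\dots,P_N)$ and $\eta=1/(300\sqrt d)$, put
\[
h(x)=Q(x)+5000\,d\,\big(\dist(x,F)-\eta\big)_+^2 .
\]
The second term is a multiple of the squared distance to a convex set. So $h$ is $\alpha_0$-strongly convex with condition number at most $1+10^7dN$. It coincides with $Q$ within distance $\eta$ of every $P_l$, and $h\ge\min Q=-500N$.

\begin{lemma}\label{lem:block}
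Suppose that $\|e_I\|\le2$ for all $I$. Then $h(P_l)=-l$ for all $l$. If moreover the conclusion of Lemma \ref{lem:path} holds for $j$ and $z$, then $h(t,z)\ge-j-1/2$ for every $t\in\R$.
\end{lemma}
\begin{proof}
For each $u$ we have $\sum_i|\varphi_{u,i}(l)-\varphi_{u,i}(j)|\le2\min(2^u,|l-j|)\le2\sqrt{2^u|l-j|}$. Summing over $u$ gives $\|w_l-w_j\|\le10\sqrt{N|l-j|}$, and in particular $\|w_l\|\le10N$.

The equation for $\tau_l$ reads
\[
\tau-\frac{\alpha_0}2\tau^2=l+\frac{\alpha_0}2\|w_l\|^2 .
\]
The right side lies in $[0,1.05N]$, and the left side has slope at least $0.99$ on $[0,2N]$. So there is a solution, and $h(P_l)=-l$. The right sides for $l$ and $j$ differ by at most $1.1\sqrt{N|l-j|}$. Hence $\|P_l-P_j\|^2\le104N|l-j|$, which implies
\[
\frac{\alpha_0}2\|P_l-P_j\|^2\le\frac{|l-j|}3,\qquad\|\nabla Q\|\le2\ \text{ on }F .
\]

Let $x=(t,z)$ and $s=\dist(x,F)$, and let $P=\E_\mu P_l$ be the point of $F$ nearest to $x$. With $S=\E_\mu(l-j)_+$ and $T=\E_\mu|l-j|$ we have $\E_\mu l=j+2S-T$. Since $\E_\mu\|P_l-P\|^2\le\E_\mu\|P_l-P_j\|^2$,
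\[
Q(P)=-\E_\mu l-\frac{\alpha_0}2\E_\mu\|P_l-P\|^2\ge-j-2S+\frac23T .
\]
If $T>3S$, this is at least $-j$. Otherwise Lemma \ref{lem:path} gives $S\le32\sqrt d\,s$. In both cases $Q(x)\ge Q(P)-2s\ge-j-66\sqrt d\,s$. Minimizing over $s$,
\[
h(x)\ge-j-66\sqrt d\,s+5000\,d\,(s-\eta)_+^2\ge-j-\frac{66}{300}-\frac{66^2}{20000}\ge-j-\frac12.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Let $d$ be the largest integer with $1+10^7d2^d\le\kappa$, so that $N=\Omega(\kappa/\log\kappa)$. Let $J=\lceil\log_4(1/\eps)\rceil$ and $m=\lceil C_2(d+\log J)\rceil$, where $C_2\ge C_1$ is a large constant. For large $C$ we have $n\ge J(m+1)$. Take independent copies $h_0,\dots,h_{J-1}$ of $h$ and set
\[
f(x)=\sum_{b=0}^{J-1}4^{-b}h_b\big(2^bx^{(b)}\big)+\frac{\alpha_0}2\|x'\|^2,
\]
where the $x^{(b)}$ are disjoint blocks of $m+1$ coordinates and $x'$ collects the remaining ones. Then $(\alpha/\alpha_0)f\in\cF$. This constant factor plays no role, so we omit it.

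For $0\le b<J$ and $0\le j<N$, define the point $Y_{bN+j}$ as follows. Each block before $b$ is at its minimizer, block $b$ is at $2^{-b}P_j$ (for the path of $h_b$), and all other coordinates are zero. In particular $Y_0=0$. In round $k<JN$ the politician answers $Y_k$ to a query $x$ if $f(Y_k)\le f(x)$. In all other cases it answers $x$.

Consider first the run in which the answers are $Y_1,Y_2,\dots$ whatever the queries. Let $k=bN+j<JN-1$. Near $Y_0,\dots,Y_k$, the functions $h_b,\dots,h_{J-1}$ enter $f$ only through the known quadratic $Q$. So the query $x_{k+1}$ depends only on the random seed, on the copies before $b$, and on $w_0,\dots,w_j$ in copy $b$. This is so even if $f$ is revealed within distance $2^{-J}\eta$ of each answer.

We can therefore apply Lemma \ref{lem:path} at time $j$ in copy $b$, and at time $0$ in each later copy, taking for $z$ the last $m$ coordinates of the rescaled block of $x_{k+1}$. Also $\mathbb P(\|e_I\|>2)\le e^{-m/2}$. For large $C_2$, all these conclusions and all the bounds $\|e_I\|\le2$ hold together except with probability
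\[
2J^2Ne^{-m/64}+2JNe^{-m/2}\le\frac12 .
\]
On this event Lemma \ref{lem:block} gives
\[
f(x_{k+1})\ge f(Y_k)-\frac12\sum_{b'\ge b}4^{-b'}>f(Y_k)-4^{-b}\ge f(Y_{k+1}).
\]
For $j=N-1$ the last inequality uses $\min h_b\le-N$. By induction, the politician's actual answers on this event are $y_k=Y_k$ for all $k<JN$.

It remains to measure the error. On the same event $-500N\le\min h_b\le-N$, so $\delta=f(y_0)-f^*$ lies in $[N,700N]$. After $N/2$ rounds the error is $\delta-N/2\ge\delta/2>\eps\delta$. If $J>6$, then after $(J-6)N$ rounds it is at least $4^{6-J}N>1024\,\eps N>\eps\delta$. The error is decreasing, so it exceeds $\eps\delta$ for all
\[
k\le\max\big(N/2,\,(J-6)N\big),
\]
and this maximum is at least $JN/14$. The probability above is over $f$ and the seed. By averaging, there is a fixed $f$ for which the conclusion holds with probability at least $1/2$ over the seed.
\end{proof}

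\end{document}
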